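\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\I}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}

\title{Self-Calibrated Large Scale Correlation Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation screening reports those of $p$ variables that have a large sample correlation with another variable, on the basis of $n\ll p$ samples. Hero and Rajaratnam found the limiting false positive rate for fixed $n$ and weakly dependent variables. We prove a finite sample result that needs neither restriction. After division by the next smallest one, the $k$ smallest nominal p-values of the sample correlations are close in total variation to independent uniform variables. The error bound has absolute constants, and its only hypothesis limits how fast the joint density can fall when one variable is perturbed. We deduce a necessary and sufficient condition for the Hero--Rajaratnam formula, and a data-dependent threshold with asymptotically exact familywise error rate. The threshold remains valid when an unknown small fraction of the variables is completely arbitrary. For Gaussian data it is exact for all $n=o(\log p)$ and all correlation matrices whose inverses have bounded diagonal. For fixed $n$ this diagonal may be as large as $o(p^{2/(n-2)})$. The first range is optimal, and the second is optimal up to a factor $\log p$.
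\end{abstract}

\section{Introduction}

Suppose that a few samples are available on a very large number of variables, as in a gene expression study, and that one looks for the variables that are strongly correlated with at least one other. The simplest method is to threshold the sample correlation matrix. Some sample correlations will be close to one by chance, so the threshold has to be calibrated.

The basic calibration result is Proposition 1 of Hero and Rajaratnam \cite{HR11}. Let the number $n$ of samples be fixed, let the number $p$ of variables grow, and let the threshold approach one so that the mean number of discoveries $E[N]$ has a finite limit $\Lambda$. Under boundedness, smoothness and weak dependency conditions on the joint distribution,
\begin{equation}
P(N>0)\to1-\exp(-\Lambda/2).\label{HR}
\end{equation}
Two difficulties arise in using this formula. Weak dependence fails as soon as the variables share a common factor. Moreover, $\Lambda$ depends on the unknown distribution, and an assumption such as sparsity is needed to evaluate it.

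This paper removes both difficulties. We show that dependence affects the largest sample correlations only through one random scale, which can be read off the data. Let $\hat\rho_1\ge\hat\rho_2\ge\cdots$ be the magnitudes of the sample correlations. The simplest case of our result is that, for fixed $n$,
\[
\left(\frac{1-\hat\rho_1^2}{1-\hat\rho_2^2}\right)^{(n-2)/2}
\quad\text{is asymptotically uniform on }(0,1).
\]
This holds even when $\hat\rho_1$ has no limit law. The general statement, Prop.~\ref{main}, is a total variation bound for the $k$ largest correlations at finite $n$ and $p$. It assumes no sparsity, decay of correlations, ellipticity or independence of the samples.

We draw two consequences. First, at a fixed threshold, $N/2$ is approximately Poisson with an observable random rate. The right side of (\ref{HR}) is then an upper bound, and it is attained exactly when the rate converges to $\Lambda/2$. Second, a threshold computed from $\hat\rho_{k+1}$ controls the familywise error rate without any estimate of the covariance. Both consequences allow $n$ to grow and the covariance to approach singularity at a polynomial rate.

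The closest earlier work is as follows. Hero and Rajaratnam \cite{HR12} extended (\ref{HR}) to hubs and to partial correlations. Wei, Rajaratnam and Hero \cite{WRH} gave compound Poisson approximations with finite sample bounds for these problems, for vector-elliptical data with sparse dispersion matrix. Neo, Radchenko and Rajaratnam \cite{NRR} obtain error control for a new partial correlation screen, using the weak dependency coefficient of \cite{HR11}. Cai and Jiang \cite{CJ} found the limit law of $\hat\rho_1$ for growing $n$, including $n=o(\log p)$, when the variables are independent. Equicorrelated, autoregressive and Toeplitz models are treated in \cite{FJ,JP,HJPQ}, with $n$ much larger than $\log p$. The calibrations in all of these papers depend on the assumed structure, while ours does not. Our hypothesis does not formally contain those of \cite{HR11,WRH}, since it concerns the density of one variable given all the others.

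Several ideas come from elsewhere. Poisson limits for short distances between independent points go back to Silverman and Brown \cite{SB}. The link between uniform order statistics and mixed Poisson processes is classical \cite{Fe}, and ratios of ordered points are a familiar way to cancel an unknown Poisson intensity \cite{Fa,IMR}. Our task is to prove the uniformity when no Poisson limit is available beforehand. We do this by moving one point at a time, in the spirit of the switching method \cite{MW} and of Thoma's arguments for Coulomb gases \cite{Th}.

Section \ref{prelim} gives notation and the regularity condition. Section \ref{screen} states the general results. Section \ref{dense} specializes them to latent signal and Gaussian models, and Section \ref{sharp} shows that the resulting conditions are sharp or nearly so. Proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

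Let $\mathbb X$ be an $n\times p$ data matrix with $n\ge3$, and put $d=n-2$. The centered columns lie in the hyperplane orthogonal to the vector of ones, which we identify with $\mathbb R^{d+1}$. Scaled to unit length they are the U-scores of \cite{HR11}, and their inner products are the sample correlations $\hat\gamma_{ij}$.

Signs play no role in screening. We therefore regard the score $U_i$ as a point of the space $\mathcal P$ of lines in $\mathbb R^{d+1}$, with metric $\theta(u,v)=\arccos|u^Tv|$ and uniform probability measure $\sigma$. Integrals over $\mathcal P$ and $\mathcal P^p$ are with respect to $\sigma$ and $\sigma^p$, and $B(v,s)$ is the open ball.

Write $\theta_{ij}=\theta(U_i,U_j)$. The ordered angles are $\theta_{(1)}\le\theta_{(2)}\le\cdots$, so that $\hat\rho_j=\cos\theta_{(j)}$. Let $K(s)$ be the number of pairs $i<j$ with $\theta_{ij}<s$. Variable $i$ is a \emph{discovery} at threshold $\rho$ if $\max_{j\ne i}|\hat\gamma_{ij}|>\rho$, and $N$ is the number of discoveries.

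\medskip\noindent{\bf Spherical cap probability}

For $0\le s\le\pi/2$ let
\[
V(s)=\sigma(B(v,s))=\mathrm a_n\int_0^s\sin^{d-1}y\,dy,\qquad
\mathrm a_n=\frac{2\Gamma((n-1)/2)}{\sqrt\pi\,\Gamma((n-2)/2)} .
\]
Then $P_0(\rho)=V(\arccos\rho)$ is the usual two-sided p-value of a sample correlation $\rho$. Rescaling the variable of integration shows that $V(s)/s^d$ is non-increasing. The substitution $\sin y=x\sin s$ shows that $V(s)/\sin^ds$ is non-decreasing. Hence
\begin{equation}
\Big(\frac st\Big)^d\le\frac{V(s)}{V(t)}\le\Big(\frac{\sin s}{\sin t}\Big)^d\le\Big(\frac{2s}t\Big)^d,\qquad0<s\le t\le\pi/2.\label{vol}
\end{equation}
In particular $(2s/\pi)^d\le V(s)\le s^d$. Since $\log(\sin t/\sin s)\ge(t-s)\cot t$, and $\tan t\le2t$ on $[0,1]$,
\begin{equation}
d(t-s)\le2t\log\frac{V(t)}{V(s)},\qquad0<s\le t\le1.\label{radial}
\end{equation}

\medskip\noindent{\bf Regular distributions}

Assume that $(U_1,\ldots,U_p)$ has a density $f$. The angles are then almost surely positive and distinct. For $u\in\mathcal P^p$, let $u^{i\to v}$ be $u$ with $u_i$ replaced by $v$. Given $0<\ell\le1$, a measurable function $g_i\ge0$ is an \emph{$\ell$-minorant at $i$} if
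\begin{equation}
f(u^{i\to v})\ge e^{-d\,\theta(u_i,v)/\ell}\,g_i(u)\qquad\text{whenever }\theta(u_i,v)\le\ell.\label{reg}
\end{equation}
Taking $v=u_i$ shows that $g_i\le f$. We call the scores \emph{$(\ell,\delta)$-regular} if there are $\ell$-minorants with $\int\min_ig_i\ge1-\delta$. We call them \emph{$(\ell,\delta)$-regular on average} if there are $\ell$-minorants with $p^{-1}\sum_i\int g_i\ge1-\delta$.

For example, if $\log f$ is Lipschitz with constant $d/\ell$ in each score separately, we may take $g_i=f$ and $\delta=0$. In general $\delta$ allows for an exceptional event. Regularity says that the other scores do not pin a score down to within much less than $\ell$. It does not ask that any two variables be nearly independent.

\section{Correlation screening}\label{screen}

\subsection{The largest sample correlations}

Fix an integer $1\le k<\binom p2$ and a radius $0<R\le1$. Define
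\[
\tau=\min\{R,\theta_{(k+1)}\},\qquad\cE=\{\{i,j\}:\theta_{ij}<\tau\},\qquad M=|\cE|\le k.
\]
Thus $\cE$ consists of the $k$ most correlated pairs, less any whose angle is $R$ or more. For $e\in\cE$ let $x_e=V(\theta_e)/V(\tau)$ be the rescaled p-value. The following is our main result.

\begin{proposition}\label{main}
Let the scores be $(\ell,\delta)$-regular, and put
\begin{equation}
\varepsilon=3\sqrt{k\delta}+13\sqrt k\,\frac R\ell+35k\Big(\frac{2^{18}R}\ell\Big)^{d/3}.\label{eps}
\end{equation}
Given $(\tau,\cE)$, let $(\xi_e)_{e\in\cE}$ be independent and uniform on $(0,1)$. Then the total variation distance between the laws of
\[
\big(\tau,\cE,(x_e)_{e\in\cE}\big)\qquad\text{and}\qquad\big(\tau,\cE,(\xi_e)_{e\in\cE}\big)
\]
is at most $\varepsilon$. With probability at least $1-\varepsilon$ the pairs in $\cE$ are disjoint.
\end{proposition}

The bound does not involve $p$, and for given $\delta$ and $R/\ell\le2^{-18}$ it does not increase with $n$. The unknown distribution determines which pairs are selected and at what scale $\tau$. Up to the error $\varepsilon$, it has no other effect on the selected correlations.

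\subsection{Discoveries at a fixed threshold}

For a threshold $\rho<1$ put $r=\arccos\rho$, and define the statistic
\[
\hat\lambda=M\,V(r)/V(\tau).
\]

\begin{proposition}\label{count}
Let the scores be $(\ell,\delta)$-regular and let $r\le R/2$. Given $\hat\lambda$, let $N^*$ be Poisson with mean $\hat\lambda$. Then for every set $A$ of integers in $[0,\sqrt k]$,
\[
|P(N\in A)-P(2N^*\in A)|\le2\varepsilon+\frac{2r}R+\frac4{\sqrt k}.
\]
\end{proposition}

In limit statements $p\to\infty$, and all other quantities, including $n$, may depend on $p$ unless they are said to be fixed.

\begin{corollary}\label{limit}
Let the scores be $(\ell,\delta)$-regular with $\delta\to0$ and $(1-\rho)/\ell^2\to0$. Take $R=\sqrt{r\ell}$, and let $k\to\infty$ so slowly that $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] For every $j\ge0$, $P(N=2j)-E[e^{-\hat\lambda}\hat\lambda^j/j!]\to0$.
\item[(b)] If $E[N]\to\Lambda<\infty$, then $\limsup P(N>0)\le1-e^{-\Lambda/2}$. Formula (\ref{HR}) holds if and only if $\hat\lambda\to\Lambda/2$ in probability. A sufficient condition is $\limsup\var(N)\le2\Lambda$.
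\item[(c)] Let $n$ be fixed and $p(p-1)P_0(\rho)\to\kappa\in(0,\infty)$. Suppose that the scores are also $(\ell',\delta')$-regular on average, with $\delta'\to0$ and $\ell'p^{1/d}\to\infty$. Then $(\kappa/2-\hat\lambda)_+\to0$ in probability. In particular $\liminf P(N>0)\ge1-e^{-\kappa/2}$.
\end{enumerate}
\end{corollary}

The value $1-e^{-\kappa/2}$ is the one used in \cite{HR11} to set thresholds under sparsity. By (c), it can only understate the limiting false positive rate.

\subsection{Discoveries at a self-calibrated threshold}

We now allow true signals. Suppose that there are $p+m$ variables, of which $p$ are \emph{null} and $m$ are \emph{signal} variables. The experimenter does not know which are which. The signal columns are non-constant but otherwise arbitrary; for example, they may be exact copies of each other. The ordered correlations $\hat\rho_j$ are computed from all $p+m$ variables.

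\medskip\noindent{\bf Self-calibrated screening:} For $k\ge1$ and $0<\alpha<1$, variable $i$ is discovered if
\begin{equation}
P_0\Big(\max_{j\ne i}|\hat\gamma_{ij}|\Big)\le\big(1-(1-\alpha)^{1/k}\big)\,P_0(\hat\rho_{k+1}).\label{rule}
\end{equation}

\begin{proposition}\label{fwer}
Fix $k$ and $\alpha$. Suppose that, given the signal columns, the null scores are $(\ell,\delta)$-regular, where $\ell$ is non-random and $\delta$ may depend on the signal columns. Assume that
\[
E[\delta]\to0,\qquad\eta:=\frac1\ell\Big(\frac{p+m^2}{p^2}\Big)^{1/d}\to0.
\]
Then the probability that (\ref{rule}) discovers any null variable is at most $\alpha+o(1)$. If $m=0$, this probability converges to $\alpha$, and
\[
\big(P_0(\hat\rho_j)/P_0(\hat\rho_{k+1})\big)_{j=1}^k
\]
converges in total variation to the order statistics of $k$ independent uniform variables on $(0,1)$.
\end{proposition}

The rule uses only $n$, $\alpha$ and the $k+1$ largest sample correlations. In particular it does not require knowledge of $\ell$. A finite sample error bound is given in (\ref{finite}).

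\section{Correlation screening with dense dependency}\label{dense}

Regularity follows from a one-sided curvature bound on the density of the data. Let $S_{ii}$ be the sample variance of column $i$.

\begin{proposition}\label{convex}
Let $\mathbb X$ have a positive, finite density $\Phi(x_1,\ldots,x_p)$, where $x_i\in\mathbb R^n$. Suppose that, for some $\omega>0$ and every $i$, the function $\log\Phi+\omega\|x_i\|^2/2$ is convex in $x_i$ when the other columns are fixed. Let $b,t>0$ and let $0<\ell\le1$ satisfy
\[
49\,\ell^2\,\omega b\,(1+t/n)\le1.
\]
Then the scores are $(\ell,\delta)$-regular and $(\ell,\delta')$-regular on average, with
\[
\delta=P(\max_iS_{ii}>b)+pe^{-t},\qquad\delta'=\max_iP(S_{ii}>b)+e^{-t}.
\]
\end{proposition}

\subsection{Latent signal models}

Let $\mathbb X=\mathbb Y+\mathbb Z$, where $\mathbb Y$ is any random matrix. Let $\mathbb Z$ be independent of $\mathbb Y$, with i.i.d.\ entries whose density $\varphi$ is fixed, positive, bounded and satisfies $(\log\varphi)''\ge-\omega$. Normal, logistic and Student densities are examples. Mixtures of log-convex functions are log-convex by H\"older's inequality, so Prop.~\ref{convex} applies.

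Suppose that $n$ is fixed and that the entries of $\mathbb X$ have uniformly bounded moments of some order $q>n-2$. Taking $b=p^{2/q}\log p$ and $t=2\log p$ gives $\delta\to0$, with $\ell$ of order $p^{-1/q}/\log p$. Thus Prop.~\ref{fwer} holds with $m=0$, whatever the dependence among the rows and columns of $\mathbb Y$.

\subsection{Gaussian models}

Let the rows be i.i.d.\ normal with correlation matrix $\mathbf\Gamma=(\gamma_{ij})$. We may assume unit variances. Let $1/\omega>0$ be the smallest conditional variance of a null variable given all other variables. When $m=0$,
\[
\omega=\max_i(\mathbf\Gamma^{-1})_{ii}\le1/\lambda_{\min}(\mathbf\Gamma).
\]

\begin{corollary}\label{gauss}
In the Gaussian model put $L=1+(\log p)/n$.
\begin{enumerate}
\item[(a)] If $m=0$ and $\omega L^2(1-\rho)\to0$, then parts (a) and (b) of Corollary \ref{limit} hold.
\item[(b)] If $\omega L^2\big((p+m^2)/p^2\big)^{2/d}\to0$, then the conclusions of Prop.~\ref{fwer} hold. This includes the case where $\omega$ is bounded, $m\le\sqrt p$ and $n=o(\log p)$.
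\item[(c)] If $m=0$, $n$ is fixed and $\omega=o(p^{2/d})$, then the conclusions of Prop.~\ref{fwer} hold, and so does Corollary \ref{limit}(c) for every $\kappa$.
\item[(d)] Fix $n$, $k$ and $\alpha$, and suppose that at most $k$ pairs have $1-\gamma_{ij}^2<1/\omega$. Then a pair with $1-\gamma_{ij}^2=o((p+m)^{-4/d}/\omega)$ is discovered by (\ref{rule}) with probability tending to one.
\end{enumerate}
\end{corollary}

There is no condition on the zeros of $\mathbf\Gamma$ or on its large eigenvalues. For fixed $n$ and bounded $\omega$, part (b) tolerates $m=o(p/(\log p)^{d/2})$ signal variables. In that case the scale $p^{-4/d}$ in (d) is also the scale of $1-\rho^2$ for the thresholds of \cite{HR11}.

\section{Sharpness of the conditions}\label{sharp}

\begin{proposition}\label{examples}
There are Gaussian models with $m=0$ having each of the following properties.
\begin{enumerate}
\item[(a)] For fixed $n$ and $\rho=\cos(p^{-2/d})$: $\omega(1-\rho)$ is bounded, and $N/2$ has a non-degenerate Bernoulli limit.
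\item[(b)] For fixed $n$, $p(p-1)P_0(\rho)\to\kappa\in(0,\infty)$ and any given $c>0$: $\omega=O(p^{2/d})$ and $\limsup P(N>0)<c$.
\item[(c)] For fixed $n$ and any given sequence with $\omega_p/(p^{2/d}\log p)\to\infty$: $\omega\le\omega_p$ for large $p$, and (\ref{rule}) makes a discovery with probability tending to one.
\item[(d)] For $n\ge c\log p$, with any given $c>0$: $\omega$ is bounded, and (\ref{rule}) makes a discovery with probability tending to one.
\end{enumerate}
\end{proposition}

A non-degenerate Bernoulli law is not a Poisson mixture, so (a) shows that Corollary \ref{gauss}(a) is optimal up to the factor $L^2$. By (b), the condition $\omega=o(p^{2/d})$ for the lower bound cannot be relaxed to $O(p^{2/d})$. By (c), the same condition is optimal for self-calibration up to a factor $\log p$. By (d), the range $n=o(\log p)$ cannot be enlarged.

\section{Conclusions}

For regular distributions, the largest sample correlations have a universal law once a single observable scale is divided out. This yields the false positive rate of correlation screening without weak dependence, and a threshold that needs no covariance model. Our numerical constants are far from optimized, and we make no claim about accuracy at moderate $p$. We have treated auto-correlation screening only. The corresponding questions for cross-correlations, persistent correlations and hubs are not addressed here.

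\appendix
\section{Proofs of Propositions}

\subsection{Definitions and fundamental lemmas}

Throughout, $g=\min_ig_i$, so that $P(A)\le\delta+\int_Ag$ for every event $A$. Let $\psi(u,v)\ge0$ vanish unless $\theta(u_i,v)\le s$, where $s\le\ell$. Applying (\ref{reg}) and then exchanging the integration variables $u_i$ and $v$ gives the \emph{switching inequality}
\begin{equation}
\iint g_i(u)\,\psi(u,v)\,du\,dv\le e^{ds/\ell}\iint f(u)\,\psi(u^{i\to v},u_i)\,du\,dv.\label{switch}
\end{equation}

The first lemma says that a configuration with few very close pairs cannot have too many moderately close pairs.

\begin{lemma}\label{pairs}
For $k\ge1$ and $0<r\le s\le\ell/2$,
\[
\int g\,K(s)\,\I\{K(r)\le k\}\le k\,(30s/r)^d.
\]
\end{lemma}

\begin{proof}
For $i<j$ apply (\ref{switch}) to
\[
\psi_{ij}(u,v)=\I\{K(r)\le k,\ \theta(u_i,u_j)<s,\ \theta(v,u_j)<r\},
\]
where $K$ is evaluated at $u$. The move has length less than $2s\le\ell$. The left sides sum to at least $V(r)\int gK(s)\I\{K(r)\le k\}$.

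Suppose that $\psi_{ij}(u^{i\to v},u_i)=1$. Then $v\in B(u_j,s)$, $\theta(u_i,u_j)<r$, and the points other than $u_i$ form at most $k$ pairs at distance less than $r$. So a ball of radius $r/2$ contains at most $k+1$ of these points. A maximal $r/2$-separated subset of $B(u_i,r)$ has at most $V(5r/4)/V(r/4)\le5^d$ elements, so $5^d$ such balls cover $B(u_i,r)$. Consequently $u$ satisfies
\[
K(r)\le k+5^d(k+1)\le11^dk.
\]
For each $u$, at most $11^dk$ pairs $i<j$ therefore contribute to the right sides, whose sum is at most $e^d11^dkV(s)$. Now use (\ref{vol}) and $11e<30$.
\end{proof}

The second lemma says that the selected pairs are isolated.

\begin{lemma}\label{isolated}
Let the scores be $(\ell,\delta)$-regular, and let $z_1,\ldots,z_m\in\mathcal P$ be fixed, $m\ge0$. Outside an event of probability at most
\[
\delta+35\,k^{1/3}(k+m)^{2/3}(2^{18}R/\ell)^{d/3},
\]
both members of each pair in $\cE$ are more than $3\tau$ from every score outside that pair, and every score is more than $3\tau$ from $z_1,\ldots,z_m$.
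\end{lemma}

\begin{proof}
We may assume $R\le2^{-18}\ell$. Let $J$ be the set of indices occurring in the $k$ closest pairs. Let $J_i$ be the corresponding set after deletion of $u_i$, using all remaining pairs if there are fewer than $k$. Then $|J|\le2k$, and $J_i=J$ for $i\notin J$. Call $z_1,\ldots,z_m$ and the points $u_j$, $j\in J_i$, the \emph{targets of $i$}. They do not depend on $u_i$. Define
\[
T_r=\{K(r)\le k,\text{ and some }u_i\text{ is at distance less than }6r\text{ from a target of }i\}.
\]
Suppose that the conclusion fails, and choose $r\in\{R,R/2,R/4,\ldots\}$ with $r\le\tau<2r$. A pair in $\cE$ that avoids $i$ is still among the $k$ closest after $u_i$ is deleted. Hence $T_r$ occurs.

Put $s=\ell/4$, and let $D(u)\ge1$ be the largest number of points of $u$ in a ball of radius $s$. Moving one point changes $D$ by at most one, so $D(u^{i\to v})\ge D(u)/2$. Apply (\ref{switch}) to
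\[
\psi_i(u,v)=\frac1{D(u)}\sum_{z\text{ target of }i}\I\{\theta(u_i,z)<6r,\ \theta(v,z)<s\},
\]
and sum over $i$. The moves have length less than $6r+s\le\ell$. The left side is at least $V(s)\int_{T_r}g/D$.

On the right side we must count the pairs $(i,z)$ such that $z$ is a target of $i$ and $\theta(u_i,z)<s$. The fixed points account for at most $mD$ of them. If $z=u_j$ with $j\in J_i$, then $i\in J$ or $j\in J$, which gives at most $4kD$ more. The right side is thus at most $2(4k+m)e^dV(6r)$. By (\ref{vol}) and $48e<131$,
\begin{equation}
\int_{T_r}g/D\le8(k+m)(131r/\ell)^d.\label{inverse}
\end{equation}

Next, $\binom D2\le K(2s)$, so $D^2\le1+4K(\ell/2)$. Lemma \ref{pairs} gives
\begin{equation}
\int_{T_r}gD^2\le5k(15\ell/r)^d.\label{square}
\end{equation}
Combine (\ref{inverse}) and (\ref{square}) by H\"older's inequality. As $131^2\cdot15<2^{18}$,
\[
\int_{T_r}g\le\Big(\int_{T_r}g/D\Big)^{2/3}\Big(\int_{T_r}gD^2\Big)^{1/3}
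\le7k^{1/3}(k+m)^{2/3}(2^{18}r/\ell)^{d/3}.
\]
Summing over $r=R2^{-j}$ costs a factor at most $(1-2^{-1/3})^{-1}<5$. Finally, $P(\bigcup_rT_r)\le\delta+\sum_r\int_{T_r}g$.
\end{proof}

\subsection{Proof of Prop.~\ref{main}}

We may assume $\varepsilon<1$, so that $\delta<1$ and $R<2^{-18}\ell$. The proof has three parts. We decompose most of $\mathcal P^p$ into cubes on which $(\tau,\cE)$ is constant, bound the variation of $f$ in one coordinate of a cube, and then combine the coordinates.

\medskip\noindent{\it Decomposition.} When the pairs in $\cE$ are disjoint, call the point of smaller index in each pair its \emph{mover}, and the other its \emph{anchor}. Call $u$ \emph{clean} if the pairs are disjoint and each anchor is more than $3\tau$ from every other non-mover. By Lemma \ref{isolated} with $m=0$,
\begin{equation}
P(\text{not clean})\le\delta+35k(2^{18}R/\ell)^{d/3}.\label{unclean}
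\end{equation}
This proves the last assertion of the proposition.

Start from a clean configuration and put each mover anywhere in the open ball of radius $\tau$ about its anchor. The pairs in $\cE$ still have angle less than $\tau$. Every other pair containing a mover has angle greater than $\tau$, both before and after. The remaining angles do not change. Hence $\tau$ and $\cE$ are unchanged, and the new configuration is clean.

It follows that, once $\cE$ and the non-movers are specified, the clean configurations form either the empty set or a product of $M$ balls of a common radius $\tau$. Two different radii are impossible, since the two products would intersect.

Use geodesic polar coordinates in each ball. Under the normalized restriction of $\sigma$ to the ball, the radial coordinate $x_e=V(\theta_e)/V(\tau)$ is uniform on $(0,1)$ and independent of the direction. Thus the restriction of $\sigma^p$ to the clean set has the form $\nu(dw)\,dx$. Here $w$ lists $\cE$, the non-movers and the directions, and $x\in(0,1)^M$. Write $F_w(x)$ and $G_w(x)$ for $f$ and $g$ in these coordinates, and put $\bar F_w=\int F_w\,dx$. Since $w$ determines $(\tau,\cE)$, the distance to be bounded is at most
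\begin{equation}
P(\text{not clean})+\frac12\iint|F_w(x)-\bar F_w|\,dx\,\nu(dw).\label{tv}
\end{equation}

\medskip\noindent{\it One coordinate.} Put $\beta=2R/\ell\le1/2$. Fix $w$ and all but one coordinate, and write $F,G$ for the resulting functions on $(0,1)$. Changing that coordinate from $x$ to $y$ moves one score along a geodesic ray, from radius $\theta_x$ to radius $\theta_y$. By (\ref{radial}),
\[
d|\theta_x-\theta_y|\le d(\tau-\theta_x)+d(\tau-\theta_y)\le2R\log\frac1{xy}.
\]
The right side does not involve $d$, which is why the result is uniform in $n$. Now (\ref{reg}) gives $F(y)\ge G(x)(xy)^\beta$. Integrating over $y$ yields
\begin{equation}
G(x)\le(1+\beta)x^{-\beta}\int_0^1F\le\tfrac32x^{-1/2}\int_0^1F.\label{envelope}
\end{equation}
Also
\[
\sqrt{F(x)}-\sqrt{F(y)}\le\sqrt{F(x)-G(x)}+\sqrt{G(x)}\,\big(1-(xy)^{\beta/2}\big),
\]
and therefore
\[
\big(\sqrt{F(x)}-\sqrt{F(y)}\big)_+^2\le2\big(F(x)-G(x)\big)+\tfrac12\beta^2G(x)\log^2(xy).
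\]
Using (\ref{envelope}) and $\int_0^1\int_0^1x^{-1/2}\log^2(xy)\,dx\,dy=28$, we obtain
\begin{equation}
\iint\big(\sqrt{F(x)}-\sqrt{F(y)}\big)_+^2\,dx\,dy\le2\int_0^1(F-G)+21\beta^2\int_0^1F.\label{one}
\end{equation}

\medskip\noindent{\it All coordinates.} The Efron--Stein inequality \cite[Thm.~3.1]{BLM} states that every $\Psi\in L^2((0,1)^M)$ satisfies
\[
\var(\Psi)\le\sum_e\iint\big(\Psi(x)-\Psi(x^{e\to y})\big)_+^2\,dx\,dy.
\]
Apply it to $\sqrt{F_w}$, insert (\ref{one}) and integrate over $w$. Since $M\le k$,
\[
\int\var(\sqrt{F_w})\,\nu(dw)\le k(2\delta+21\beta^2).
\]
Because $\int\sqrt{F_w}\,dx\le\bar F_w^{1/2}$, we have $\int(\sqrt{F_w}-\bar F_w^{1/2})^2dx\le2\var(\sqrt{F_w})$. The Cauchy--Schwarz inequality then gives
\[
\frac12\int|F_w-\bar F_w|\,dx\le\big(2\bar F_w\var(\sqrt{F_w})\big)^{1/2}.
\]
Apply Cauchy--Schwarz again, using $\int\bar F_w\,\nu(dw)\le1$. The second term of (\ref{tv}) is at most
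\[
\big(4k\delta+42k\beta^2\big)^{1/2}\le2\sqrt{k\delta}+13\sqrt k\,R/\ell.
\]
Adding (\ref{unclean}) and using $\delta\le\sqrt{k\delta}$ completes the proof.\qed

\subsection{Proof of Prop.~\ref{count}}

Let $q=V(r)/V(\tau)$, and let $Q$ be the number of $e\in\cE$ with $x_e<q$. Note that $M=k$ almost surely on $\{\tau<R\}$. Suppose that the pairs in $\cE$ are disjoint. If $r\le\tau$, then $N=2Q$. If $r>\tau$, then $N\ge2Q=2k>\sqrt k$. In both cases $N\in A$ if and only if $2Q\in A$. By Prop.~\ref{main}, at a total cost of $2\varepsilon$ we may replace $N$ by twice a variable that, given $(\tau,\cE)$, is binomial with parameters $M$ and $\min\{q,1\}$.

For $q\le1$, this binomial law is within total variation distance $q$ of the Poisson law with mean $Mq=\hat\lambda$ \cite{BH}. That suffices when $q\le\max\{2r/R,k^{-1/2}\}$. Otherwise (\ref{vol}) forces $\tau<R$, so $M=k$. Both laws then have mean at least $\sqrt k$ and variance at most their mean. By Chebyshev's inequality, each gives mass at most $4/\sqrt k$ to $[0,\sqrt k/2]$.\qed

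\subsection{Proof of Corollary \ref{limit}}

We have $r/\ell\to0$, hence $r/R\to0$, and (a) follows from Prop.~\ref{count}. That proposition also shows that each fixed odd value of $N$ has vanishing probability. For (b) and (c) it suffices to consider subsequences along which $\hat\lambda$ converges in law to a variable $\lambda\in[0,\infty]$.

\medskip\noindent{\it Part (b).} Since $N$ is tight, $\lambda$ is finite, and $N/2$ converges to the Poisson mixture with rate $\lambda$. Fatou's lemma gives $E[\lambda]\le\Lambda/2$. By Jensen's inequality,
\[
\lim P(N=0)=E[e^{-\lambda}]\ge e^{-\Lambda/2},
\]
with equality if and only if $\lambda=\Lambda/2$ almost surely. If $\limsup\var(N)\le2\Lambda$, then $N$ is uniformly integrable and $E[\lambda]=\Lambda/2$. Fatou's lemma now gives $4E[\lambda]+4\var(\lambda)\le2\Lambda$, so $\lambda$ is constant.

\medskip\noindent{\it Part (c).} Fix $t>0$ and define $r'$ by $V(r')=tV(r)$. Then $r'=O(r)$, and $r=O(p^{-2/d})$. Apply Prop.~\ref{count} at $r'$, with the same $R$ and $k$. This gives
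\begin{equation}
P(K(r')=0)\to E[e^{-t\lambda}],\qquad P(K(r')=1)\to E[t\lambda e^{-t\lambda}],\label{zeroone}
\end{equation}
where both integrands are zero at $\lambda=\infty$.

Choose $s=o(\ell')$ with $sp^{1/d}\to\infty$, so that $pV(s)\to\infty$. Put
\[
h(v,v')=\sigma\big(B(v,s)\cap B(v',s)\big)/V(s)^2 .
\]
This kernel integrates to one in each argument and vanishes when $\theta(v,v')\ge2s$. For weights $w_i\in[0,1]$, Cauchy--Schwarz applied to $\sum_iw_i\I_{B(u_i,s)}$ gives
\begin{equation}
\sum_{i\ne j}w_iw_jh(u_i,u_j)\ge\Big(\sum_iw_i\Big)^2-\frac p{V(s)}.\label{energy}
\end{equation}

Let $g_i'$ be the $\ell'$-minorants, and let $I_j$ indicate that $B(u_j,2r')$ contains no other score. Apply (\ref{switch}), at scale $\ell'$, to
\[
\psi_{ij}(u,v)=\I\{K(r')=0\}\,I_j\,h(u_i,u_j)\,\I\{\theta(v,u_j)<r'\}.
\]
The moves have length $o(\ell')$. If $\psi_{ij}(u^{i\to v},u_i)>0$, then $\{i,j\}$ is the only pair of $u$ with angle less than $r'$. Sum over ordered pairs $i\ne j$, and use (\ref{energy}) with $w_i=I_ig_i'/f$. The result is
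\begin{equation}
V(r')\,E\Big[\I\{K(r')=0\}\Big(\big(\textstyle\sum_iw_i\big)^2-p/V(s)\Big)\Big]\le(2+o(1))\,P(K(r')=1).\label{birth}
\end{equation}

We have $E\sum_i(1-g_i'/f)\le\delta'p$. Also $\sum_i(1-I_i)\le\min\{p,2K(2r')\}$, so Lemma \ref{pairs} with $k=1$ gives
\[
E\Big[\I\{K(r')=0\}\sum_i(1-I_i)\Big]\le\delta p+2\cdot60^d=o(p).
\]
Hence the left side of (\ref{birth}) equals $t\kappa P(K(r')=0)+o(1)$. Using (\ref{zeroone}) and multiplying by $e^{t\kappa/2}/(2t)$, we get
\[
E\big[(\lambda-\kappa/2)\,e^{-t(\lambda-\kappa/2)};\ \lambda<\infty\big]\ge0.
\]
The positive part of the integrand is at most $1/t$, and its negative part is at least $(\kappa/2-\lambda)_+$. Letting $t\to\infty$ shows that $\lambda\ge\kappa/2$ almost surely.\qed

\subsection{Proof of Prop.~\ref{fwer}}

Condition on the signal columns, and let $z_1,\ldots,z_m$ be their scores. In this proof $K$, $\theta_{(j)}$, $\tau$ and $\cE$ refer to the null scores alone.

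Suppose that $\ell\ge4\pi p^{-1/d}$ and $R\le\ell/2$. Then $pV(\ell/4)\ge2$. Cauchy--Schwarz applied to $\sum_i\I_{B(u_i,\ell/4)}$ gives $p+2K(\ell/2)\ge p^2V(\ell/4)$. Thus every configuration satisfies
\[
K(\ell/2)\ge\tfrac14p^2V(\ell/4)\ge\tfrac14p^2(\ell/2\pi)^d.
\]
By Lemma \ref{pairs} and $30\pi<95$,
\begin{equation}
P(\tau=R)=P(K(R)\le k)\le\delta+4kp^{-2}(95/R)^d.\label{reach}
\end{equation}

Let $c=1-(1-\alpha)^{1/k}$. Adding variables can only decrease the $(k+1)$-th smallest angle. So a null variable $i$ discovered through a variable $j$ satisfies $V(\theta_{ij})\le cV(\theta_{(k+1)})$. Suppose that $\tau<R$ and that the conclusion of Lemma \ref{isolated} holds. Then $\theta_{ij}<\tau$, so $j$ is null, $e=\{i,j\}$ belongs to $\cE$, and $x_e\le c$. The probability that some $\xi_e\le c$ is at most $1-(1-c)^k=\alpha$. By Prop.~\ref{main}, the conditional probability of discovering a null variable is therefore at most
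\begin{equation}
\alpha+\varepsilon+2\delta+4kp^{-2}(95/R)^d+35k^{1/3}(k+m)^{2/3}(2^{18}R/\ell)^{d/3}.\label{finite}
\end{equation}

Take $R=\eta^{-1/2}p^{-2/d}$. Then
\[
p^{-1/d}/\ell\le\eta,\qquad p^{-2}R^{-d}=\eta^{d/2},\qquad(p+m^2)(R/\ell)^d=\eta^{d/2}.
\]
So the conditions on $\ell$ and $R$ hold for large $p$, and the expectation of (\ref{finite}) tends to $\alpha$. Here we use $E[\sqrt\delta]\le\sqrt{E[\delta]}$.

If $m=0$, then on $\{\tau<R\}$ the ratios in the proposition are the $k$ values $x_e$ in increasing order. Their convergence follows from Prop.~\ref{main} and (\ref{reach}). A discovery occurs exactly when the smallest ratio is at most $c$, and this has limiting probability $\alpha$.\qed

\subsection{Proof of Prop.~\ref{convex}}

By convexity, $W_i(x)=\nabla_{x_i}\log\Phi(x)$ exists almost everywhere. Where it exists,
\begin{equation}
\Phi(x^{i\to x_i+\zeta})\ge\Phi(x)\exp\big(W_i^T\zeta-\omega\|\zeta\|^2/2\big)\qquad\text{for all }\zeta\in\mathbb R^n.\label{tangent}
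\end{equation}
Integration over $x$ gives $E[\exp(W_i^T\zeta)]\le\exp(\omega\|\zeta\|^2/2)$. Averaging over a centered normal $\zeta$ with covariance $(2\omega)^{-1}\mathbf I_n$ gives $E[\exp(\|W_i\|^2/(4\omega))]\le2^{n/2}$. Hence
\[
P\big(\|W_i\|^2>4\omega(n+t)\big)\le e^{-t}.
\]
Let $A_i$ be the set where $W_i$ exists, $\|W_i\|^2\le4\omega(n+t)$ and $S_{ii}\le b$.

Write column $i$ as its mean part plus $\varrho_iu_i$, where $u_i$ is a unit vector representing its score and $\varrho_i\in\mathbb R$. Lebesgue measure is the product of $\sigma^p$ and a measure $\mu$ on the means and signed radii. The measure $\mu$ is invariant under sign changes, so the choice of representatives is immaterial. Put
\[
f(u)=\int\Phi\,d\mu,\qquad g_i(u)=\int\Phi\,\I_{A_i}\,d\mu.
\]
Let $\theta=\theta(u_i,v)\le\ell$, with $v$ represented so that $u_i^Tv\ge0$. On $A_i$, replacing $u_i$ by $v$ shifts column $i$ by a vector of length at most $\sqrt{nb}\,\theta$. The exponent in (\ref{tangent}) is then at least
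\[
-2\sqrt{\omega(n+t)nb}\;\theta-\tfrac12\omega nb\,\theta^2\ge-\Big(\frac27+\frac1{98}\Big)\frac{n\theta}\ell\ge-\frac{d\theta}\ell,
\]
since $n\le3d$. Integrating with respect to $\mu$ proves (\ref{reg}). Finally, $\int g_i=P(A_i)$ and $\int\min_ig_i\ge P(\bigcap_iA_i)$.\qed

\subsection{Proof of Corollary \ref{gauss}}

Given the signal variables, the null variables have a non-singular normal law whose precision matrix has diagonal entries at most $\omega$. So Prop.~\ref{convex} applies conditionally. Unconditionally $(n-1)S_{ii}$ is $\chi^2_{n-1}$, and $E[\exp(\chi^2_{n-1}/4)]=2^{(n-1)/2}$. Hence $P(S_{ii}>b)\le e^{-t}$ for $b=6(1+t/n)$. For every $t>0$ we may therefore take
\begin{equation}
\ell=\frac1{18\sqrt\omega\,(1+t/n)},\qquad E[\delta]\le2pe^{-t},\qquad E[\delta']\le2e^{-t}.\label{scale}
\end{equation}
The choice $t=2\log p$ proves (a) and (b). For the last sentence of (b), note that $L^2p^{-2/d}\to0$ when $n=o(\log p)$.

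For (c), keep this $\ell$, and note that $p^{-2/d}=o(\ell)$. Define $\ell'$ by (\ref{scale}), with $t\to\infty$ so slowly that $\ell'p^{1/d}\to\infty$. Then Corollary \ref{limit}(c) applies for every $\kappa$. Letting $\kappa\to\infty$ and using Prop.~\ref{count} shows that $\theta_{(k+1)}=O_P(p^{-2/d})$ for each fixed $k$. Choose $R=o(\ell)$ with $Rp^{2/d}\to\infty$. Then $P(\tau=R)\to0$, and we conclude from Prop.~\ref{main} as at the end of the proof of Prop.~\ref{fwer}.

For (d), regress one centered column on the other. For a pair with correlation $\gamma$, this shows that $\tan\theta_{ij}$ has the law of
\[
\frac{\sqrt{1-\gamma^2}\,\chi_d}{|\gamma\chi_{d+1}+\sqrt{1-\gamma^2}\,Z|},
\]
where the chi variables and the standard normal $Z$ are independent. The denominator is at most $(\chi_{d+1}^2+Z^2)^{1/2}$. Hence $P(\theta_{ij}<s)=O((s\sqrt\omega)^d)$ whenever $1-\gamma^2\ge1/\omega$. By a union bound, $P(\arccos\hat\rho_{k+1}<s)\to0$ for every $s=o((p+m)^{-2/d}\omega^{-1/2})$. The pair in (d) has angle $O_P((1-\gamma_{ij}^2)^{1/2})$. By (\ref{vol}), $P_0(|\hat\gamma_{ij}|)/P_0(\hat\rho_{k+1})\to0$ in probability.\qed

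\subsection{Proof of Prop.~\ref{examples}}

A maximal $s$-separated subset of $\mathcal P$ has at least $1/V(s)\ge s^{-d}$ points. So there are unit vectors $a_1,\ldots,a_p\in\mathbb R^{d+1}$ whose lines are at least $p^{-1/d}$ apart. Let variable $i$ be $a_i^TY$ plus independent normal noise of variance $\varsigma^2\le1$, where $Y$ is standard normal in $\mathbb R^{d+1}$. Then $\omega\le2/\varsigma^2$.

The centered columns are $\mathbf Ga_i+\varsigma Z_i$, where the square matrix $\mathbf G$ and the vectors $Z_i$ have independent standard normal entries. Condition on $\mathbf G$, which is almost surely invertible and so acts on $\mathcal P$ as a bi-Lipschitz map. Below, $c_{\mathbf G}$ and $C_{\mathbf G}$ denote positive constants depending only on $\mathbf G$ and $n$.

\medskip\noindent{\it Parts (a) and (c).} Replace $a_2$ by $a_1$, and let $\varsigma=o(p^{-1/d}/\sqrt{\log p})$. Since $\max_i\|Z_i\|=O_P(\sqrt{\log p})$, all angles other than $\theta_{12}$ exceed $c_{\mathbf G}p^{-1/d}$ with probability tending to one. Unconditionally, $\theta_{12}/\varsigma$ converges in law to $\sqrt2\chi_d/\chi_{d+1}$, with independent chi variables. The choice $\varsigma=p^{-2/d}$ proves (a). The choice $\varsigma^2=2/\omega_p$ gives $\theta_{(1)}/\theta_{(2)}\to0$ in probability, which proves (c).

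\medskip\noindent{\it Part (b).} Keep the $a_i$ separated, and let $\varsigma=yp^{-1/d}$ with $y>0$ fixed. Integrating the normal density along a line shows that the density of $U_i$ at $u$ is at most
\[
C_{\mathbf G}\,\varsigma^{-d}\exp\big(-c_{\mathbf G}\,\theta(u,b_i)^2/\varsigma^2\big),
\]
where $b_i$ is the line through $\mathbf Ga_i$. We have $r=o(p^{-1/d})$. For large $p$, the event $\theta_{ij}<r$ therefore forces $\theta(U_i,b_i)$ or $\theta(U_j,b_j)$ to be at least $\theta(b_i,b_j)/3$. By conditional independence,
\[
P(\theta_{ij}<r\mid\mathbf G)\le C_{\mathbf G}V(r)\,\varsigma^{-d}\exp\big(-c_{\mathbf G}\,\theta(a_i,a_j)^2/\varsigma^2\big).
\]
For $l\ge1$, at most $O(l^d)$ of the lines $a_j$ lie within $(l+1)p^{-1/d}$ of $a_i$. Hence
\[
\limsup_pP(N>0\mid\mathbf G)\le C_{\mathbf G}\,\kappa\,y^{-d}\sum_{l\ge1}l^d\exp(-c_{\mathbf G}l^2/y^2).
\]
The right side tends to zero with $y$. By the reverse Fatou lemma and bounded convergence, so does $\limsup_pP(N>0)$.

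\medskip\noindent{\it Part (d).} Choose a fixed $s\in(0,1)$ so small that $p^2s^d\to0$. Let $\gamma_{12}=\cos(s/5)$, and let all other correlations be zero. Then $\omega$ is constant. With probability tending to one, $\theta_{12}<s/4$ by the law of large numbers, and every other angle is at least $s$ by a union bound. On this event (\ref{vol}) gives $P_0(\hat\rho_1)/P_0(\hat\rho_{k+1})\le2^{-d}\to0$.\qed

\end{document}
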